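# PatchHedge: Optimal Patch Robustness Certificates for Any Generative or Regression Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial patches threaten every model that reads an image, including captioning models, visual assistants and robot policies. Masking defenses such as PatchCleanser certify classifiers, but their certificates need masked predictions to agree, which free-form and continuous outputs rarely do. We design PatchHedge, a black-box defense that needs no agreement, no verifier and no abstention. It applies $k$ out of $n$ masks at a time and learns where to place them.

We prove that, under any patch attack, its output is within KL divergence $I/(k-1)+\delta$ of the model's output on the *clean* image under some distribution of $k$ masks. Here $I$ measures how much the clean output depends on the masks, and $\delta$ can be made arbitrarily small. For regression in any dimension, the squared error under attack is at most $k/(k-1)$ times the worst clean masked error, plus an arbitrarily small term. For every $k$, both constants and the resulting certified success probability are optimal among all black-box defenses as $n$ grows. The number of masked images is nearly linear in $n$ for fixed $\delta$ and output complexity, although there are about $n^k$ mask combinations.

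## 1 Introduction

A patch attacker overwrites a small region of an image with content of its choice [2]. PatchCleanser, by Xiang, Mahloujifar and Mittal [1], showed that such an attack can be undone with black-box access to a classifier. If the clean image is classified correctly under every pair of masks, then the label can be recovered from every attacked image. Tolerance to occlusion, which can be tested and trained, thus implies security against arbitrary content.

Many vision models now output sentences, programs or actions. This paper asks whether the same implication holds for them, and at exactly what price.

**Limitation of prior works: the need for agreement.** Double masking compares labels for equality. Two correct captions need not be equal, and the defender usually cannot test whether a caption is correct. Extensions to multi-label classification, detection and segmentation use the structure of their tasks [4, 5, 6]. CertVLA [7] handles continuous actions by replacing equality with a calibrated tolerance, and that whole tolerance enters its guarantee.

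**Limitation of prior works: the need to remove much of the input.** Voting and consensus methods [8, 9, 10] need most model calls to be clean in order to guarantee an answer. If each call hides $k$ of $n$ regions, only about a $k/n$ fraction of the possible calls is clean. Methods from differential privacy avoid this requirement, but the number of deletions they use grows with the output dimension [11, 12]. For a distribution over strings, that dimension is exponential in the string length.

**PatchHedge: reducing patches to occlusions.** We compare the patch attacker with a much weaker *occluder*, who can only place $k$ masks on the clean image. The occluder cannot insert any content. We show that every patch attack on PatchHedge is simulated by an occluder, with

$$\mathrm{KL}\big(\text{output under the occluder}\;\big\|\;\text{defended output under attack}\big)\le\frac{I}{k-1}+\delta .$$

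The *mask information* $I$ depends only on the clean image. It is at most the output length, and it is zero if masking leaves the output distribution unchanged, however random that output is. The defense knows neither $I$ nor which outputs are correct, so the bound holds for all notions of correctness at once.

The main difficulty is that the attacker controls almost all masked outputs. We let each mask location forecast the outputs observed when it is masked. A location gains weight when its forecast beats the weighted average forecast by a factor $k/(k-1)$. Because $k$ locations share each output, they cannot gain on average, whatever the attacker does. The true location therefore cannot keep gaining, and this forces the average forecast toward clean outputs.

| Defense | Outputs | Masks or deletions | Guarantee |
|---|---|---|---|
| PatchCleanser [1] | labels | 2 | exact if clean predictions agree |
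| CertVLA [7] | actions | 2 | within a tolerance of a clean action, or uncertified |
| Afzali et al. [12] | $\mathbb R^d$ | at least $d$ | in the clean convex hull, with privacy |
| Theorems 1, 3 | any distribution | any $k\ge2$ | divergence $I/(k-1)$, optimal |
| Theorems 1, 3 | vectors of any dimension | any $k\ge2$ | squared error factor $k/(k-1)$, optimal |
| Theorem 6 | $\mathbb R^d$ | $d+1$, optimal | in the clean convex hull, in polynomial time |

We make three contributions.

- We give one defense for generative and regression models, with a guarantee that assumes no agreement among masked outputs (Section 3).
- We prove that no black-box defense has a better certificate in terms of the same quantities, and that the near-linear dependence on $n$ is necessary (Section 4).
- We extend the results to multiple patches and long generations, and we determine how many masks error-free recovery requires (Section 5).

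## 2 Problem Formulation

This section specifies the models, the attacker and our goal. All logarithms are natural.

### 2.1 Generative and Regression Models

An image $\mathbf x$ is an array of pixels with values in $[0,1]$. We consider two kinds of model $\mathbb F$, each with a divergence $D$ between outputs.

**Generative models.** Here $\mathbb F(\mathbf x)$ is a distribution on a finite set $\mathcal Y$, such as all strings up to a given length. We write $B=\ln|\mathcal Y|$ and take $D=\mathrm{KL}$. The defense can sample from $\mathbb F(\mathbf x)$ and compute the probability of a given answer. A *deterministic* model outputs point masses. Classifiers and greedily decoded language models are examples.

**Regression models.** Here $\mathbb F(\mathbf x)$ lies in a subset of a Euclidean space, scaled to have diameter at most 1. We take $D(u\|v)=\|u-v\|^2$.

In both cases $D$ is jointly convex and lower semicontinuous.

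### 2.2 Threat Model

We use the threat model of [1]. The attacker picks a region from a family $\mathcal R$ and overwrites it, turning $\mathbf x$ into $\mathbf x'$. It knows the model, the image and the defense. It does not know the coins that the defense will toss.

The defender has $n\ge2$ masks, each of which sets a region to zero. The masks are *$\mathcal R$-covering*: every region in $\mathcal R$ lies inside some mask. We write $i^*$ for a mask that covers the actual patch. Our upper bounds use no other property of images, so they also apply to removable passages of a prompt.

### 2.3 Defense Objective

**Task-agnostic robustness.** For a generative model, an unknown set $G\subseteq\mathcal Y$ contains the acceptable answers. For regression, there is an unknown target $y$. The defense must always answer, and we want to bound its success probability or error against every attack. As in [1], the ground truth is available for certification and never for inference.

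**Few masks at a time.** A certificate may depend only on the model's outputs on the clean image under at most $k$ masks. We fix $k\ge2$ and write

$$\beta=\frac1{k-1},\qquad\text{so that}\qquad k\beta=1+\beta=\frac{k}{k-1}.$$

## 3 PatchHedge Design

We first define the quantities in the certificate. We then present the algorithm, prove its guarantee and give two variants with no additive error.

### 3.1 Mask Tables

Let $\mathcal S_k$ be the family of nonempty subsets of $[n]$ of size at most $k$. For $S\in\mathcal S_k$, let $\mathbf x_S$ be $\mathbf x$ with all masks in $S$ applied. A *table* assigns a model output to each $S\in\mathcal S_k$. The *clean table* is $P_S=\mathbb F(\mathbf x_S)$, and the *observed table* is $Z_S=\mathbb F(\mathbf x'_S)$. Covering gives

$$Z_S=P_S\quad\text{whenever } i^*\in S. \tag{1}$$

We assume nothing about the other entries of $Z$.

For a table $Z$ and a distribution $\lambda$ on $\mathcal S_k$, put

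$$Z_\lambda=\mathbb E_{S\sim\lambda}Z_S,\qquad J_Z(\lambda)=\mathbb E_{S\sim\lambda}D(Z_S\|Z_\lambda).$$

For a generative model, $J_Z(\lambda)$ is the mutual information between the masks and the answer. For regression, it is a variance. Expanding $D$ gives, for every $u$,

$$\mathbb E_{S\sim\lambda}D(Z_S\|u)=D(Z_\lambda\|u)+J_Z(\lambda). \tag{2}$$

Hence $J_Z(\lambda)$ is the minimum of the left side over $u$, and it is concave in $\lambda$.

**Definition 1 (mask information).** The mask information of the clean image is

$$I=\min_u\max_{S\in\mathcal S_k}D(P_S\|u).$$

For a generative model, the *effective number of answers* is $N=\sum_{y\in\mathcal Y}\max_S P_S(y)$.

By (2), $J_P(\lambda)\le I$ for all $\lambda$. The choice $u(y)=\max_SP_S(y)/N$ shows that $I\le\ln N\le B$. For a deterministic model, $N$ is the number of distinct answers in the clean table.

### 3.2 Hedged Masking for Robust Prediction

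The algorithm keeps a distribution $\mu_t$ on mask locations. In round $t$, the procedure $\mathrm{Draw}(i)$ returns the set consisting of $i$ and $k-1$ independent samples from $\mu_t$. Each round has two passes.

**First pass: forecasting.** Each location $i$ averages $s$ outputs obtained with $\mathrm{Draw}(i)$ into a forecast $u_{t,i}$. The forecast of $i^*$ uses only clean outputs. The weighted average of the forecasts is $q_t$.

**Second pass: scoring.** Each location draws one fresh set $S$. Its *exact score* is

$$D(Z_S\|q_t)-(1+\beta)\,D(Z_S\|u_{t,i}). \tag{3}$$

Locations with high scores are masked more often in later rounds, following the Hedge rule [13].

For regression, put $L=1$ and use the exact score. For a generative model, put $L=B+\ln(s+1)$. To avoid summing over $\mathcal Y$, we sample one answer $y\sim Z_S$ and use the score

$$(1+\beta)\ln u_{t,i}(y)-\ln q_t(y)-\beta\ln\max\{Z_S(y),e^{-L}\}. \tag{4}$$

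> **Algorithm 1: Hedged masking**
>
> **Input:** image $\mathbf x'$, model $\mathbb F$, the masks, and integers $k,s,T$.
>
> 1. Set $\eta=L^{-1}\sqrt{\ln n/(2T)}$ and let $\mu_1$ be uniform on $[n]$.
> 2. For $t=1,\dots,T$:
>    - For each $i$, obtain $S_1,\dots,S_s$ from independent calls to $\mathrm{Draw}(i)$. For regression, set $u_{t,i}=\frac1s\sum_jZ_{S_j}$. For a generative model, set $u_{t,i}=\frac1{s+1}\big(U+\sum_jZ_{S_j}\big)$, where $U$ is uniform on $\mathcal Y$.
>    - Set $q_t=\sum_i\mu_t(i)\,u_{t,i}$.
>    - For each $i$, obtain a fresh $S$ from $\mathrm{Draw}(i)$ and compute its score $g_{t,i}$.
>    - Set $\mu_{t+1}(i)\propto\mu_t(i)\,e^{\eta g_{t,i}}$.
> 3. Set $\bar q=\frac1T\sum_tq_t$. Return $\bar q$ for regression, or a sample from $\bar q$ for a generative model.

### 3.3 Robustness Certification for Hedged Masking

The additive error of Algorithm 1 is

$$\delta=L\sqrt{\frac{8\ln n}{T}}+\begin{cases}(2NB+1)/(s+1)&\text{for a generative model,}\\[2pt] 2/s&\text{for regression.}\end{cases}$$

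**Theorem 1.** *For every model, clean image $\mathbf x$ and attacked image $\mathbf x'$, there is a distribution $\lambda$ on $\mathcal S_k$ with the following property.*

1. *For a generative model, the law $Q$ of the output of Algorithm 1 satisfies*
$$\mathrm{KL}(P_\lambda\|Q)\le\frac{J_P(\lambda)}{k-1}+\delta\le\frac{I}{k-1}+\delta .$$
2. *For a regression model and every target $y$,*
$$\mathbb E\|\bar q-y\|^2\le\frac{k}{k-1}\,\mathbb E_{S\sim\lambda}\|P_S-y\|^2+k\delta .$$

**Proof.** We use three lemmas. The first holds for arbitrary tables and forecasts, so the attacker cannot affect it.

**Lemma 1.** *Let $Z$ be any table and $\mu$ any distribution on $[n]$. Let $u_1,\dots,u_n$ be any forecasts, with full support in the generative case, and let $q=\sum_i\mu(i)u_i$. If $\mathrm{Draw}$ uses $\mu$, then*

$$\sum_i\mu(i)\,\mathbb E_{S\leftarrow\mathrm{Draw}(i)}\big[D(Z_S\|q)-(1+\beta)D(Z_S\|u_i)\big]\le0 .$$

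*Proof.* Let $i_1,\dots,i_k$ be independent samples from $\mu$, and let $S=\{i_1,\dots,i_k\}$. The set $S$ is symmetric in these samples and $1+\beta=k\beta$. So the left side equals $\beta\,\mathbb E\Gamma$, where

$$\Gamma=(k-1)D(Z_S\|q)-\sum_{j=1}^kD(Z_S\|u_{i_j}).$$

In the generative case, put $w(y)=q(y)^{1-k}\prod_ju_{i_j}(y)$. Jensen's inequality gives

$$\Gamma=\sum_yZ_S(y)\ln\frac{w(y)}{Z_S(y)}\le\ln\sum_yw(y).$$

Independence gives $\mathbb E\,w(y)=q(y)$. A second use of Jensen's inequality gives $\mathbb E\Gamma\le\ln\sum_yq(y)=0$.

For regression, put $z=Z_S-q$ and $v_j=u_{i_j}-q$. Expanding the squares gives

$$\Gamma=-\Big\|z-\sum_jv_j\Big\|^2+\sum_{j\ne l}\langle v_j,v_l\rangle .$$

The $v_j$ are independent with mean zero, so $\mathbb E\Gamma\le0$. ∎

Now fix any location $i$. Let $\lambda_t$ be the law of $\mathrm{Draw}(i)$ in round $t$, which is determined by the earlier rounds. In the generative case, put

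$$N_i=\sum_y\max_{S\ni i}Z_S(y),\qquad \rho=\frac{N_iB}{s+1},\qquad \xi=\frac1{s+1}.$$

For regression, put $\rho=1/s$ and $\xi=0$.

**Lemma 2.** *Conditioned on the earlier rounds, $\mathbb E\,D(Z_{\lambda_t}\|u_{t,i})\le\rho$.*

*Proof.* For regression, the left side is $J_Z(\lambda_t)/s\le1/s$.

In the generative case, fix $y$ with $c=Z_{\lambda_t}(y)>0$, and put $h=\max_{S\ni i}Z_S(y)\le1$. The variables $X_j=Z_{S_j}(y)/h$ are independent, lie in $[0,1]$ and have mean $p=c/h$. Let $X=\sum_jX_j$ and $a=1/(X+1)$. For $0<\theta\le1$ we have $\theta^{X_j}\le1-X_j+X_j\theta$. Therefore

$$\mathbb E\,a=\int_0^1\mathbb E\,\theta^X\,d\theta\le\int_0^1(1-p+p\theta)^s\,d\theta\le\frac1{(s+1)p}.$$

Since $h\le1$ and the exponential function is convex,

$$u_{t,i}(y)\ge\frac{h(X+e^{-B})}{s+1}=\frac{h\,(1-a+ae^{-B})}{(s+1)a}\ge\frac{h\,e^{-aB}}{(s+1)a}.$$

It follows that

$$\mathbb E\ln\frac{c}{u_{t,i}(y)}\le\ln\big((s+1)p\,\mathbb E a\big)+B\,\mathbb E a\le\frac{B}{(s+1)p}.$$

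Multiplying by $c$ gives the bound $hB/(s+1)$. Summing over $y$ proves the lemma. ∎

**Lemma 3.** *Every score lies in $[-2L,2L]$. Given the forecasts and $S$, the expected score is at most the exact score (3) and at least the exact score minus $\xi$.*

*Proof.* For regression, both divergences in (3) lie in $[0,1]$. For a generative model, all three logarithms in (4) lie in $[-L,0]$. Since $\beta\le1$, the range follows.

Without the maximum, (4) has expectation (3). The maximum lowers this expectation by

$$\beta\sum_{y:\,Z_S(y)<e^{-L}}Z_S(y)\ln\frac{e^{-L}}{Z_S(y)}.$$

Each summand lies in $[0,e^{-L}]$, and $|\mathcal Y|e^{-L}=\xi$. ∎

We now combine the lemmas. For every sequence of scores in an interval of length $R$, Hedge satisfies

$$\sum_tg_{t,i}\le\sum_t\sum_j\mu_t(j)\,g_{t,j}+\frac{\ln n}{\eta}+\frac{\eta TR^2}{8}$$

[14, Theorem 2.2]. We take $R=4L$. By Lemmas 1 and 3, the double sum has nonpositive expectation. Hence

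$$\frac1T\sum_t\mathbb E\,g_{t,i}\le L\sqrt{8\ln n/T}.$$

Condition on the earlier rounds and on the first pass of round $t$. By (2), the exact score of $i$ has mean

$$D(Z_{\lambda_t}\|q_t)-\beta J_Z(\lambda_t)-(1+\beta)D(Z_{\lambda_t}\|u_{t,i}).$$

Lemmas 2 and 3 then give

$$\frac1T\sum_t\mathbb E\big[D(Z_{\lambda_t}\|q_t)-\beta J_Z(\lambda_t)\big]\le\delta_i,\qquad \delta_i:=2\rho+\xi+L\sqrt{8\ln n/T}. \tag{5}$$

Let $\lambda=\frac1T\sum_t\mathbb E\lambda_t$, which is supported on sets containing $i$. Joint convexity of $D$ and concavity of $J_Z$ give

$$D(Z_\lambda\|\mathbb E\bar q)\le\beta J_Z(\lambda)+\delta_i. \tag{6}$$

Finally, take $i=i^*$. By (1), we may replace $Z$ by $P$ in (5) and (6), and $\delta_{i^*}\le\delta$. Since $Q=\mathbb E\bar q$, inequality (6) is part 1.

For part 2, note that $\frac1k+\frac1{1+\beta}=1$. The triangle and Cauchy–Schwarz inequalities give

$$\|q_t-y\|^2\le k\|q_t-P_{\lambda_t}\|^2+(1+\beta)\|P_{\lambda_t}-y\|^2 .$$

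Average over $t$, and use convexity, (5) and $k\beta=1+\beta$:

$$\mathbb E\|\bar q-y\|^2\le\frac{1+\beta}{T}\sum_t\mathbb E\big[J_P(\lambda_t)+\|P_{\lambda_t}-y\|^2\big]+k\delta .$$

By (2), the bracket equals $\mathbb E_{S\sim\lambda_t}\|P_S-y\|^2$. This proves part 2. ∎

**Robustness certification procedure.** For regression, compute $\max_S\|P_S-y\|^2$ and apply part 2.

For a generative model, compute $p=\min_SP_S(G)$ and an upper bound $\varepsilon$ on $I/(k-1)+\delta$. Any reference distribution $u$ in Definition 1 bounds $I$. Write $\mathrm{kl}$ for the divergence between Bernoulli distributions. Then under every attack,

$$Q(G)\ \ge\ \min\{\theta\in[0,p]:\ \mathrm{kl}(p\|\theta)\le\varepsilon\}. \tag{7}$$

Indeed, suppose $Q(G)<p$. Since $P_\lambda(G)\ge p$, monotonicity and data processing give

$$\mathrm{kl}(p\|Q(G))\le\mathrm{kl}(P_\lambda(G)\|Q(G))\le\varepsilon.$$

The right side of (7) is at least $p-\sqrt{\varepsilon/2}$ by Pinsker's inequality. It equals $e^{-\varepsilon}$ when $p=1$.

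**Remark: defense complexity.** Algorithm 1 uses $Tn(s+1)$ masked images. To reach additive error $\delta$, it needs $O(n\log n/\delta^3)$ images for regression, in any dimension. For a generative model it needs $n\log n\cdot N\cdot\mathrm{poly}(B,1/\delta)$ images. Neither bound has $k$ in an exponent.

One forward pass per image suffices if the model returns a vector, a single answer or an explicit probability vector. With only sampling and likelihood access, we store each forecast as a list of masked images. Computing (4) then takes $O(Tn^2s)$ likelihood calls in total.

### 3.4 Implementations without Additive Error

**Reading the whole table.** When $n$ and $k$ are small, the defender can evaluate every entry of $Z$.

**Corollary 1.** *For every table $Z$ there are an output $q$ and distributions $\lambda_1,\dots,\lambda_n$, with $\lambda_i$ supported on sets containing $i$, such that*

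$$D(Z_{\lambda_i}\|q)\le\frac{J_Z(\lambda_i)}{k-1}\qquad\text{for all } i. \tag{8}$$

*These constraints are convex. A defense that uses any feasible $q$ in place of $\bar q$ satisfies Theorem 1 with $\delta=0$.*

*Proof.* Inequality (6) holds for every $i$ with the same point $\mathbb E\bar q$. Since $N_i\le|\mathcal Y|$, we can choose $s$ and then $T$ to make all $\delta_i$ arbitrarily small. All variables range over compact sets, $D$ is lower semicontinuous and $J_Z$ is continuous. A limit point therefore satisfies (8). The constraints are convex because $D$ is jointly convex and $J_Z$ is concave. The guarantees follow from (8) at $i^*$, as at the end of the proof of Theorem 1. ∎

This defense is deterministic for regression. For a classifier that is correct under all pairs of masks, $k=2$ and $I=0$, so it returns the correct label with certainty. This recovers the guarantee of PatchCleanser.

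**Deterministic models.** These admit a faster algorithm, which extends the challenger game in the appendix of [1].

**Theorem 2.** *Suppose the model is deterministic and the defender knows an integer upper bound $N$ on the number of distinct answers in the clean table. There is a defense that uses at most $n(N+1)$ evaluations and time $\mathrm{poly}(n,N,k,B)$. Under every attack, it returns an answer from the clean table with probability at least $N^{-1/(k-1)}$.*

*Proof.* Let $A_i$ be the set of answers seen so far on mask sets containing $i$. Call $i$ *alive* while $|A_i|\le N$. By (1), $i^*$ is always alive and $A_{i^*}$ contains only clean answers.

At each step, use linear programming over the answers seen so far to compute

$$\theta=\max_Q\ \min_{i\text{ alive}}Q(A_i),$$

with $\theta=0$ initially. If $\theta^{k-1}N\ge1$, return a sample from an optimal $Q$.

Otherwise, the minimax theorem gives a distribution $\mu$ on alive locations with $\mu\{i:y\in A_i\}\le\theta$ for every $y$. So every set $C$ of answers has an alive $i$ with $|C\cap A_i|\le\theta|C|$. Start from any alive $i_1$ and choose $i_2,\dots,i_k$ greedily. This gives

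$$|A_{i_1}\cap\dots\cap A_{i_k}|\le\theta^{k-1}N<1 .$$

Evaluate the model with the masks $\{i_1,\dots,i_k\}$. The intersection is empty, so the answer enlarges $A_i$ for some alive $i$. Each location can be enlarged at most $N+1$ times while alive. ∎

## 4 Evaluation against All Black-Box Defenses

We evaluate PatchHedge by comparing it mathematically with every other black-box defense.

### 4.1 Setup

A *black-box defense* is a randomized algorithm that receives $\mathbf x'$ and evaluates $\mathbb F$ on finitely many adaptively chosen images. These images are arbitrary. They may be inpainted, noised or covered with more than $k$ masks. Each evaluation reveals the model's entire output.

Throughout this section, every mask has a *private pixel*: one that the attacker can change and no other mask covers. This holds for disjoint tiles. It also holds for the mask grids of [1] when they are evenly spaced with stride at least the patch width.

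**Lemma 4.** *Fix a black-box defense and a table $Z$. There are an image $\mathbf x'$ and an output law $Q$ such that, for every $i$, some model and some clean image satisfy:*

1. *$\mathbf x'$ is a valid attack on the clean image;*
2. *every entry of the clean table belongs to $\{Z_S:i\in S\}$;*
3. *the output of the defense on $\mathbf x'$ has law $Q$.*

*Moreover, $Q$ is produced by a run in which each evaluation reveals at most one entry of $Z$.*

*Proof.* Let $\mathbf x'$ be the all-ones image. The images $\mathbf x'_S$ are distinct because of the private pixels. Define $\mathbb F_0(\mathbf x'_S)=Z_S$, and give $\mathbb F_0$ a fixed default value elsewhere. Let $Q$ be the output law of the defense on $\mathbf x'$ with the model $\mathbb F_0$.

Fix $i$. Only countably many values appear with positive probability at the private pixel of $i$ in a query of this run. Choose $v\in(0,1)$ outside that set, and let $\mathbf x$ be $\mathbf x'$ with value $v$ at this pixel. Let $\mathbb F$ equal $Z_{\{i\}}$ on images that show $v$ at this pixel, and let it equal $\mathbb F_0$ elsewhere.

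With probability one, the defense behaves identically on $\mathbb F$ and $\mathbb F_0$. The clean entry $P_S$ equals $Z_S$ if $i\in S$, and it equals $Z_{\{i\}}$ otherwise. ∎

### 4.2 Optimal Certificates for Every Number of Masks

**Theorem 3.** *Fix $k\ge2$. Every black-box defense has instances of the following three kinds.*

1. *Let $0<\theta<p\le1$, $\gamma>0$ and $n\ge\max\{2k/\gamma,\gamma^{-3}\}$. There is a generative instance with*
$$\min_SP_S(G)\ge p-\gamma,\qquad \frac{I}{k-1}\le\mathrm{kl}(p\|\theta),\qquad Q(G)\le\theta+\gamma .$$
2. *For every $n$, there is a regression instance with positive clean error on which the expected squared error under attack is at least*
$$\Big(1-\frac1n\Big)\frac{k}{k-1}\max_S\|P_S-y\|^2 .$$
3. *Let $r$ be a prime power, $N=(r^k-1)/(r-1)$ and $n=rN+1$. There is a deterministic instance with at most $N$ clean answers on which the defense returns one of them with probability below $1/r$.*

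Letting $\gamma\to0$ in part 1 shows that the whole curve (7), with $\delta=0$, is optimal. By data processing, the coefficient $1/(k-1)$ in Theorem 1 is optimal too. In part 3, $1/r=(1+o(1))N^{-1/(k-1)}$ as $r\to\infty$, which matches Theorem 2.

*Proof.* In each part we specify a table, take $Q$ from Lemma 4, and then choose $i$.

*Part 1.* Let $\mathcal Y=\{0,1\}^n$. Under $Z_S$ the coordinates are independent, with mean $p$ inside $S$ and mean $\theta$ outside. Put

$$G_i=\Big\{y:\ y_i=1,\ \sum_jy_j\le(\theta+\gamma)n\Big\}.$$

Under $Z_S$, the coordinate sum has mean at most $\theta n+k\le(\theta+\gamma/2)n$ and variance at most $n/4$. By Chebyshev's inequality, it exceeds $(\theta+\gamma)n$ with probability at most $1/(\gamma^2n)\le\gamma$. So for $i\in S$,

$$Z_S(G_i)\ge p-\gamma,\qquad \mathrm{KL}(Z_S\|Z_{\{i\}})=(|S|-1)\,\mathrm{kl}(p\|\theta).$$

Each $y$ lies in at most $(\theta+\gamma)n$ of the sets $G_i$. Hence some $i$ has $Q(G_i)\le\theta+\gamma$. Take $G=G_i$.

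*Part 2.* The claim is invariant under scaling. Let $e_1,\dots,e_n$ be orthonormal and put $Z_S=\frac1k\sum_{j\in S}e_j$. For $i\in S$,

$$0<\|Z_S-e_i\|^2\le\Big(1-\frac1k\Big)^2+\frac{k-1}{k^2}=\frac{k-1}{k}.$$

Every vector $q$ satisfies $\frac1n\sum_i\|q-e_i\|^2\ge1-\frac1n$, since the minimum is attained at the centroid. Hence some $i$ has $\mathbb E_{q\sim Q}\|q-e_i\|^2\ge1-\frac1n$. Take $y=e_i$.

*Part 3.* Let the answers be the points of the $k$-dimensional projective space over the field with $r$ elements. Identify the masks with its $n$ hyperplanes. Any $k$ hyperplanes meet, so we can let $Z_S$ be a point common to those in $S$. Each hyperplane has $N$ points, and each point lies on $N$ hyperplanes. Some hyperplane therefore has $Q$-mass at most $N/n<1/r$. ∎

### 4.3 Necessary Defense Overhead

Our generative algorithms have cost nearly linear in $n$ and in $N$. The first dependence is necessary, and the second must be polynomial.

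**Theorem 4.** *Let $2\le k\le n/8$, let $N$ be a positive integer and let $|\mathcal Y|=n^2N$. Suppose a black-box defense makes at most $R\le n\sqrt N/(4k)$ evaluations. Then on some deterministic instance with at most $N$ clean answers, it returns a clean answer with probability below $1/3$.*

For comparison, Theorem 2 succeeds with probability at least $1/2$ once $k\ge1+\log_2N$.

*Proof.* Choose $i\in[n]$ and $a_1,\dots,a_N\in\mathcal Y$ uniformly and independently. For each $S\ni i$, let $Z_S=a_j$ for an independent uniform index $j$. Make all other entries independent and uniform in $\mathcal Y$. By Lemma 4 and averaging, it suffices to bound the probability that an algorithm reading $R$ entries outputs some $a_j$.

Reveal the entries as they are read. Until an index $j$ repeats, each new entry is a fresh uniform answer. Couple this run with an ideal run in which every new entry is fresh. The ideal transcript is independent of $i$ and of the sequence of indices.

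Let $X$ count the sets read in the ideal run that contain $i$. Then $\mathbb EX\le Rk/n$. An index repeats with probability at most

$$\mathbb E\min\Big\{1,\frac{X^2}{2N}\Big\}\le\frac{\mathbb EX}{\sqrt{2N}}\le\frac1{4\sqrt2}.$$

Two ideal answers coincide with probability at most $R^2/|\mathcal Y|\le1/64$. If none do, the output matches at most one entry that was read, and that entry contains $i$ with probability at most $k/n\le1/8$. Finally, the output equals an unrevealed $a_j$ with probability at most $N/|\mathcal Y|\le1/256$. These four bounds sum to less than $1/3$. ∎

## 5 Discussion

We now treat stronger attackers, explain why two masks suffice for labels, and state the limitations.

### 5.1 PatchHedge for Multiple Patches and Long Outputs

**Multiple patches.** Suppose the attacker places $K$ patches and the certificate allows $k\ge2K$ masks. Treat each union of $K$ masks as one mask, and apply Section 3 with at most $n^K$ locations, using $\lfloor k/K\rfloor$ at a time. The coefficient of $I$ becomes

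$$\frac{1}{\lfloor k/K\rfloor-1}.$$

This is again optimal as $n$ grows. Split the masks into groups of $K$. In Lemma 4, let $\mathbb F_0(\mathbf x'_S)$ depend only on the groups contained in $S$, of which there are at most $\lfloor k/K\rfloor$. Place $v$ at all private pixels of group $i$, and let $\mathbb F$ return $Z_{\{i\}}$ whenever one of them shows $v$. Theorem 3 then applies to the groups.

**Long generations and closed-loop control.** Consider a process with $H$ steps. At each step, the clean and attacked inputs are functions of the earlier outputs, so the patch may move. Run the generative defense at each step with fresh coins and additive error at most $\delta$.

Define an occluder that, after each history, draws its masks from the distribution $\lambda$ given by Theorem 1. The chain rule for KL divergence gives

$$\mathrm{KL}(\text{occluded trajectory}\,\|\,\text{defended trajectory})\le\frac{\mathbb E\sum_{h=1}^HI_h}{k-1}+H\delta .$$

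Here $I_h$ is the mask information at step $h$, and the expectation is over the occluded trajectory.

In particular, an autoregressive model can be defended one token at a time. Then $N$ is at most the vocabulary size, so the cost is polynomial in the output length. The price is that the occluder may move its masks between tokens.

### 5.2 PatchHedge and Double Masking

Double masking never errs on a certified image, whereas our general guarantee has an error term. The following theorem explains the difference.

Let a deterministic model have a finite answer set, and let $\mathcal G$ be a known family of possible acceptable sets, each nonempty. Its *Helly number* $h$ is the largest size of an inclusion-minimal subfamily with empty intersection. We assume that such a subfamily exists, since otherwise one fixed answer is always acceptable.

**Theorem 5.** *Suppose all clean entries lie in an unknown $G\in\mathcal G$. If $k\ge h$, a deterministic defense always answers in $G$. If $k<h$ and there are $n=h$ masks with private pixels, every black-box defense fails with probability at least $1/h$ on some instance.*

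*Proof.* Call $G'\in\mathcal G$ *consistent* if, for some $i$, it contains $Z_S$ for all $S\ni i$. The true set is consistent by (1). Any $k$ consistent sets share the entry $Z_S$, where $S$ collects their locations. If $k\ge h$, all consistent sets therefore share an answer, and we return it.

For the converse, let $G_1,\dots,G_h$ be a minimal subfamily with empty intersection. Since $k<h$, we can choose $Z_S\in\bigcap_{i\in S}G_i$ for every $S\in\mathcal S_k$. Every answer misses some $G_i$, so Lemma 4 gives the claim. ∎

Single labels have $h=2$, which accounts for the two masks of PatchCleanser. Top-5 lists over at least six classes have $h=6$, so preserving top-5 correctness takes exactly six masks in general. Arbitrary acceptable sets have $h=|\mathcal Y|$, so error-free recovery of free-form answers is out of reach. For convex sets in $\mathbb R^d$ the threshold is $d+1$, and Appendix A attains it in polynomial time.

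### 5.3 Limitations and Future Work

**Tolerance to occlusion.** We report no experiments. A certificate is useful only if the model performs well under $k$ masks. Increasing $k$ lowers the coefficient $1/(k-1)$, but it can raise $I$ and the clean error. The best $k$ depends on the model.

**Cost.** Certification examines the whole clean table, which has up to $n^k$ entries. For long stochastic outputs, $p$ and $I$ must be bounded statistically. The constants in Algorithm 1 are large, so Corollary 1 is preferable for small tables. A gap also remains between $n\sqrt N/k$ in Theorem 4 and $nN$ in Theorem 2.

**Scope of optimality.** Theorem 3 concerns black-box defenses, large $n$, and certificates stated in terms of the given quantities. Model internals, a verifier or finer statistics of the clean table may allow better certificates.

## 6 Related Work

### 6.1 Certified Defenses

Minority Reports [3] used masks to detect patches. PatchCleanser [1] introduced recovery from two-mask correctness, and we take covering mask sets and observation (1) from it. Later work addresses efficiency [15], certification after deployment [16] and specific structured tasks [4, 5, 6].

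CertVLA [7] is the closest patch defense. It returns a one-mask action that stays within a tolerance of all its two-mask actions. Consider the plain Euclidean form of that rule with clean errors at most $\epsilon$. A tolerance of $2\epsilon$ ensures acceptance, and the triangle inequality bounds the squared error by $9\epsilon^2$. Corollary 1 gives $2\epsilon^2$ from the same table.

RobustRAG [9] aggregates answers computed from isolated groups of passages. Consensus sampling [10] uses sampling and likelihood access, as we do, to control the probability of every unsafe set. It may abstain, and its abstention bound requires a safe majority with overlapping distributions.

### 6.2 Black-Box Privacy and Fault Tolerance

Linder et al. [11] privately evaluate real-valued black-box functions through deletions, and Steinke and Steinke [17] study the number of calls required. Afzali, Ashtiani and Smith [12] treat $\mathbb R^d$. They use Helly's theorem to find a point that remains in the convex hull of the outputs after deletions. The same argument underlies multidimensional Byzantine agreement [18]. Theorem 5 is an abstract form of it. The contribution of Theorem 6 is the polynomial number of evaluations.

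### 6.3 Related Mathematical Tools

The closest antecedent of Theorem 1 is Drucker's disguising-distribution lemma [19], which follows the work of Fortnow and Santhanam [20] on instance compression. It uses mutual information and minimax to hide any one of $k$ inputs to a map with $B$-bit outputs, up to total variation $O(\sqrt{B/k})$. The hiding distribution is supplied as non-uniform advice. Our bound replaces the output length by the information in the clean entries alone. It also has the exact constant and comes with an algorithm.

The factor $k/(k-1)$ appears in generalizations of Jung's theorem [21], and the Euclidean case of Corollary 1 is a relative of the dimension-free Helly theorem [22]. Projective spaces are classical extremal examples for intersecting families [23].

## 7 Conclusion

Masking can protect generative and regression models without agreement among their outputs. With $k$ masks, a patch attacker is reduced to an occluder up to divergence $I/(k-1)$, and squared error grows by a factor of at most $k/(k-1)$. PatchHedge approaches both bounds with a number of masked images nearly linear in the size of the mask set. No black-box defense improves either constant.

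## Appendix A: Error-Free Recovery for Convex Losses in Polynomial Time

**Theorem 6.** *Suppose the model outputs rational vectors in $\mathbb R^d$ of encoding length at most $b$, and let $k=d+1$. A deterministic defense returns a point in the convex hull of the clean table under every attack, using $\mathrm{poly}(n,d,b)$ evaluations and time. For $k\le d$, no black-box defense has this guarantee for all mask sets.*

Consequently, for every convex loss at once, the loss under attack is at most the worst clean masked loss.

*Proof.* We run the ellipsoid method on a system known to be infeasible, an idea taken from [25]. The unknowns are the coefficients of $n$ affine functions $a_i:\mathbb R^d\to\mathbb R$. The constraints are

$$\sum_ia_i\equiv-1,\qquad a_i(Z_S)\ge0\quad\text{for all }S\in\mathcal S_{d+1}\text{ and } i\in S .$$

For any candidate, we can find a violated constraint with at most one evaluation. First check the equations. If they hold, the convex sets $\{z:a_i(z)\ge0\}$ have no common point. Use linear programming to find a minimal set $S$ of indices whose sets have no common point. Helly's theorem gives $|S|\le d+1$. Evaluate $Z_S$. Then $a_i(Z_S)<0$ for some $i\in S$.

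Given a separation oracle, the ellipsoid method decides whether a rational polyhedron is empty. Its running time is polynomial in the dimension and in the maximum encoding length of a constraint [24, Theorem 6.4.1]. Here it reports emptiness after polynomially many evaluations. The same run is valid for the subsystem consisting of the equations and the returned inequalities, so that subsystem is also infeasible.

By Farkas' lemma, there are $z\in\mathbb R^d$, $\kappa>0$ and multipliers $\alpha_{i,S}\ge0$ on the returned inequalities such that

$$\sum_{S\ni i}\alpha_{i,S}\,(Z_S,1)=(z,\kappa)\qquad\text{for every } i .$$

A linear program of polynomial size finds them, and we return $z/\kappa$. Taking $i=i^*$ and using (1) shows that this point is a convex combination of clean entries.

For $k\le d$, take $n=d+1$ masks with private pixels, and let $G_1,\dots,G_n$ be the facets of a $d$-simplex. Any $d$ facets share a vertex, while all $d+1$ have no common point. The converse argument of Theorem 5 then applies. ∎
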